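# ERM for Quantile Regression without a Noise Condition: Sharp Rates on Average over the Quantile Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the ERM scheme for quantile regression learns when no noise condition is imposed and the error is integrated over the quantile level. The outputs lie in $[-1,1]$. The hypothesis space is uniformly bounded, contains the quantile functions, and has $\ell^2$-empirical entropy $O(\varepsilon^{-\iota})$ with $0<\iota<2$. For convex spaces, the integrated $L^1$ error from $m$ observations is $O(m^{-1/(2+\iota)})$, which is the least squares rate. For general spaces, its order is at most $m^{-1/3}$, $(\log m/m)^{1/3}$, or $m^{-1/(2+\iota)}$, according as $\iota<1$, $\iota=1$, or $\iota>1$. We construct examples showing that, in the worst case over such spaces, no algorithm improves any of these rates by more than a constant factor.

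## 1. Introduction

We ask how much of the learning theory of quantile regression survives when the noise condition is removed. Throughout, $X$ is a compact metric space and $\rho$ is a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and conditional distribution functions $F_x$. The *quantile regression function* at level $\tau\in(0,1)$ is

$$f_{\tau,\rho}(x)=\min\{t\in[-1,1]:F_x(t)\ge\tau\}.$$

It minimizes the generalization error $\mathcal E_\tau(f)=\int L_\tau(y-f(x))\,d\rho$, where $L_\tau(t)=\max\{\tau t,(\tau-1)t\}$ is the *pinball loss*.

A *hypothesis space* is a nonempty compact set $\mathcal H\subset C(X)$ of functions bounded by $1$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, with $m\ge2$, empirical risk minimization (ERM) returns

$$f_{\mathbf z,\tau}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^mL_\tau(y_i-f(x_i)).\tag{1}$$

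Each level is fitted separately, and ties are broken by any measurable rule.

Xiang [1] derived learning rates for (1) from a capacity assumption on $\mathcal H$ and a noise condition of Steinwart and Christmann [2]. The noise condition supplies the curvature that the pinball loss lacks. At a prescribed level, some such condition is unavoidable. For instance, if $y=\pm1$ and $y=-1$ has probability $\tau\pm o(m^{-1/2})$, the sample cannot tell whether the quantile is $-1$ or $1$. This example, however, is difficult only for levels close to $\tau$.

Errors integrated over the level have been studied in distributional regression. The integrated pinball loss is half of the continuous ranked probability score, a squared loss for distribution functions [3]. Rates without a lower bound on the density are known for local averaging under Hölder conditions of order at most one [4, 5]. They are also known for constrained least squares estimates of $x\mapsto F_x(t)$ [6, 7]. These results do not cover (1) with a general $\mathcal H$, because a constraint on $f_{\tau,\rho}$ need not pass to $x\mapsto F_x(t)$.

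Our aim is to find the best rates that the capacity assumption of [1] allows by itself, on average over $\tau$. For convex $\mathcal H$ we bound the integrated sample error by the complexity that governs least squares regression. Without convexity we show that no algorithm can guarantee an integrated $L^1$ error of smaller order than $m^{-1/3}$, however small the capacity exponent is.

## 2. Noise Condition and Main Results

We recall the noise condition only for comparison.

*Definition 1* (see [1, 2]). Let $p\in(0,\infty]$ and $q\ge1$. The measure $\rho$ has a $\tau$-quantile of $p$-average type $q$ if there are functions $\alpha:X\to(0,2]$ and $b:X\to(0,\infty)$, with $(b\alpha^{q-1})^{-1}\in L^p_{\rho_X}$, such that the following holds. For almost every $x$ and all $0<s\le\alpha(x)$, both open intervals of length $s$ adjacent to $f_{\tau,\rho}(x)$ have conditional probability at least $b(x)s^{q-1}$.

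*Definition 2.* Equip $\mathbb R^k$ with the metric $d_2(v,w)=(k^{-1}\sum_i|v_i-w_i|^2)^{1/2}$. For a function class $\mathcal F$, let $\mathcal N_2(\mathcal F,\varepsilon)$ be the supremum, over all $k$ and $x_1,\dots,x_k$, of the least number of closed $d_2$-balls of radius $\varepsilon$ covering $\{(f(x_i))_{i\le k}:f\in\mathcal F\}$.

*Assumption.* There are $a>0$ and $\iota\in(0,2)$ such that

$$\log\mathcal N_2(\mathcal H,\varepsilon)\le a\varepsilon^{-\iota},\qquad\varepsilon>0.\tag{2}$$

Suppose that (2) and the noise condition hold, and that the quantile function is unique and belongs to $\mathcal H$. Then Theorem 4 of [1] bounds the error in $L^{pq/(p+1)}_{\rho_X}$ by $\widetilde Cm^{-\vartheta}\log(2/\delta)$ with confidence $1-\delta$, where

$$\vartheta=\frac{2}{4q-(2-\iota)\min\{2,\,pq/(p+1)\}}.\tag{3}$$

Conditional densities bounded below near the quantile correspond to $q=2$ and $p=\infty$, which gives $\vartheta=1/(2+\iota)$.

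Write $\|\cdot\|_1$ for the norm of $L^1_{\rho_X}$. The excess error and the approximation error are

$$\mathcal D_\tau(f)=\mathcal E_\tau(f)-\mathcal E_\tau(f_{\tau,\rho}),\qquad \mathcal A_\tau=\min_{f\in\mathcal H}\mathcal D_\tau(f).$$

We treat two cases together. In the *convex case*, $\mathcal H$ is required to be convex and $\Theta_m=m^{-1/(2+\iota)}$. In the *general case*, there is no such requirement and

$$\Theta_m=\begin{cases}m^{-1/3},&0<\iota<1,\\ (\log m/m)^{1/3},&\iota=1,\\ m^{-1/(2+\iota)},&1<\iota<2.\end{cases}\tag{4}$$

Unless stated otherwise, constants depend only on $a$ and $\iota$.

**Theorem 3.** *Let $\mathcal H$ satisfy (2), and let $\rho$ be arbitrary. In either case, for $0<\delta<1$, with confidence $1-\delta$,*

$$\int_0^1\big(\mathcal D_\tau(f_{\mathbf z,\tau})-2\mathcal A_\tau\big)_+\,d\tau\le C\Theta_m^2\log^2\frac2\delta.\tag{5}$$

*On the same event, every measurable $T\subset(0,1)$ satisfies*

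$$\int_T\|f_{\mathbf z,\tau}-f_{\tau,\rho}\|_1\,d\tau\le6\Big(\int_T\mathcal A_\tau\,d\tau\Big)^{1/2}+C\Theta_m\log\frac2\delta.\tag{6}$$

**Corollary 4.** *In the setting of Theorem 3, fix $\beta>1/2$. For almost every $\tau$ such that $f_{\tau,\rho}\in\mathcal H$,*

$$\mathbb E\|f_{\mathbf z,\tau}-f_{\tau,\rho}\|_1=o\big(\Theta_m(\log m)^\beta\big).$$

The next theorem shows that the rates cannot be improved. An *algorithm* is any measurable rule that produces functions $\hat f_\tau:X\to[-1,1]$ from the sample. It may know $\mathcal H$ and $\rho_X$. Let $\mathcal P(\mathcal H)$ be the set of measures $\rho$ with $f_{\tau,\rho}\in\mathcal H$ for every $\tau\in(0,1)$.

**Theorem 5.** *Fix $a>0$, $\iota\in(0,2)$, and either of the two cases.*

*(i) There is $c_0>0$ with the following property. For every $m\ge2$ there are a finite set $X$ and a hypothesis space $\mathcal H$ satisfying (2), convex in the convex case, such that for every algorithm some $\rho\in\mathcal P(\mathcal H)$ gives*

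$$\int_0^1\|\hat f_\tau-f_{\tau,\rho}\|_1\,d\tau\ge c_0\Theta_m,\qquad\int_0^1\mathcal D_\tau(\hat f_\tau)\,d\tau\ge c_0\Theta_m^2\tag{7}$$

*with probability at least $1/7$.*

*(ii) Let $0<\eta_m\to0$. There is one pair $(X,\mathcal H)$ satisfying (2), with $\mathcal H$ convex in the convex case, such that for every algorithm some fixed $\rho\in\mathcal P(\mathcal H)$ gives*

$$\limsup_{m\to\infty}\frac{\mathbb E\|\hat f_\tau-f_{\tau,\rho}\|_1}{\eta_m\Theta_m}=\infty$$

*on a set of levels of Lebesgue measure at least $1/14$.*

The convex case of Theorem 3 comes from a bound that needs no covering numbers. Put $\mathcal G=\mathcal H-\mathcal H$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the sample. Define

$$\Omega_m=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\big[\sigma_ig(x_i)-g(x_i)^2\big].$$

This is the offset Rademacher complexity used for least squares regression by Liang, Rakhlin, and Sridharan [8].

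**Theorem 6.** *For every convex hypothesis space and every $\rho$, the conclusions of Theorem 3 hold with $\Theta_m=(\Omega_m+1/m)^{1/2}$ and an absolute constant $C$.*

*Remark 7.* By Proposition 11 below, the comparison inequality associated with $(p,q)=(1,2)$ holds at almost every level. Inserting it into the proof of [1] gives only the index $2/(6+\iota)$, which is smaller than ours in both cases for every $\iota\in(0,2)$.

Note also that convexity plays no role in (3). Once the noise condition is removed and $\iota<1$, convexity changes the best index available to any algorithm from $1/3$ to $1/(2+\iota)$.

In the two examples below, we assume that $\rho\in\mathcal P(\mathcal H)$.

*Example 8.* Let $\mathcal H$ be a closed ball of the Sobolev space $H^s([0,1]^n)$, $s>n/2$, whose elements are bounded by $1$. It is convex and satisfies (2) with $\iota=n/s$, as in [1, Example 6]. The integrated $L^1$ error is therefore $O(m^{-s/(2s+n)})$. The marginal is arbitrary, and the conditional distributions may have atoms, gaps, or singular parts.

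*Example 9.* Suppose that a convex $\mathcal H$ lies in a linear space of dimension $N\ge1$. Projecting $(\sigma_i)$ onto the restriction of that space to the sample gives $\Omega_m\le N/(4m)$. Thus bounded linear quantile regression has integrated excess error $O(N/m)$, with an absolute constant.

Next let $\mathcal H$ be the unit ball of the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/\gamma^2)$ on a compact $X\subset\mathbb R^n$. This kernel equals $\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$, where

$$\varphi_\alpha(x)=\big((2/\gamma^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-|x|^2/\gamma^2},\qquad\sum_{|\alpha|\ge k}\varphi_\alpha(x)^2\le\frac{(2|x|^2/\gamma^2)^k}{k!}.$$

Hence $\mathcal G$ lies within uniform distance $2/m$ of a space of dimension $N=O((\log m/\log\log m)^n)$. It follows that $\Omega_m$ and the integrated excess error are $O(N/m)$. Here the constants depend on $X$, $n$, and $\gamma$.

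## 3. Error Analysis

Put $Q_x(\tau)=f_{\tau,\rho}(x)$, extended by $-1$ for $\tau\le0$ and by $1$ for $\tau\ge1$. For $t\in[-1,1]$ and $u\ge0$, define

$$e_{x,\tau}(t)=\int_{Q_x(\tau)}^t(F_x(s)-\tau)\,ds,\qquad W_{x,\tau}(u)=Q_x(\tau+u)-Q_x(\tau-u).$$

The function $e_{x,\tau}$ is nonnegative and $1$-Lipschitz. The derivative of $t\mapsto L_\tau(y-t)$ is $\mathbf 1\{y\le t\}-\tau$ almost everywhere, so $\mathcal D_\tau(f)=\int e_{x,\tau}(f(x))\,d\rho_X$.

The following lemma takes the place of the noise condition.

**Lemma 10.** *For all $x\in X$, $u\ge0$, and $t,t'\in[-1,1]$,*

$$\int_0^1W_{x,\tau}(u)\,d\tau\le4u,\tag{8}$$

$$u|t-t'|\le e_{x,\tau}(t)+e_{x,\tau}(t')+uW_{x,\tau}(u)\qquad(0<\tau<1).\tag{9}$$

*Proof.* The function $Q_x$ is nondecreasing with total increase $2$. By Fubini's theorem, the integral of $W_{x,\tau}(u)$ over $\tau\in\mathbb R$ is $4u$. This proves (8).

The interval $I=[Q_x(\tau-u),Q_x(\tau+u)]$ contains $Q_x(\tau)$. Within $[-1,1]$, we have $F_x\ge\tau+u$ to the right of $I$ and $F_x<\tau-u$ to its left. Therefore $e_{x,\tau}(t)\ge u\operatorname{dist}(t,I)$, and the triangle inequality gives (9). □

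**Proposition 11.** *For every measurable family $g_\tau:X\to[-1,1]$ and every measurable $T\subset(0,1)$,*

$$\int_T\|g_\tau-f_{\tau,\rho}\|_1\,d\tau\le4\Big(\int_T\mathcal D_\tau(g_\tau)\,d\tau\Big)^{1/2}.\tag{10}$$

*Moreover, for almost every $\tau$ there is $M_\tau<\infty$ such that all measurable $f:X\to[-1,1]$ satisfy*

$$\|f-f_{\tau,\rho}\|_1^2\le4M_\tau\mathcal D_\tau(f).\tag{11}$$

*Proof.* Let $\Lambda(\tau)=\int Q_x(\tau)\,d\rho_X$. Taking $t'=Q_x(\tau)$ in (9) gives, for $u>0$,

$$\|f-f_{\tau,\rho}\|_1\le u^{-1}\mathcal D_\tau(f)+\Lambda(\tau+u)-\Lambda(\tau-u).$$

To get (10), integrate over $T$, apply (8), and minimize over $u$.

The bounded monotone function $\Lambda$ is differentiable almost everywhere. At each point of differentiability, $M_\tau=\sup_{u>0}(\Lambda(\tau+u)-\Lambda(\tau-u))/u$ is finite. Minimizing over $u$ then gives (11). □

### 3.1. Concentration Inequality and Sample Error

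For $0\le t\le2$, let

$$\psi_{x,\tau}(t)=\sup_{u\ge0}u\big(t-W_{x,\tau}(u)\big).\tag{12}$$

This function is nonnegative and convex, and it vanishes at $0$. By (9),

$$\psi_{x,\tau}(|t-t'|)\le e_{x,\tau}(t)+e_{x,\tau}(t').\tag{13}$$

We control the sample error through

$$\mathcal R_{m,\tau}(c)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\big[c\,\sigma_ig(x_i)-\psi_{x_i,\tau}(|g(x_i)|)\big],\qquad c\ge1.\tag{14}$$

We have $0\le\mathcal R_{m,\tau}(c)\le2c$. This quantity is nonincreasing in $m$, because an average of $m+1$ terms is the mean of its leave-one-out averages.

Write $P$ and $P_m$ for integration with respect to $\rho$ and the empirical measure. We need the following consequence of Talagrand's Orlicz norm inequality [9, Theorem 6.21].

**Lemma 12.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ be a class of measurable functions bounded by $2$, separable in the uniform norm, and let $Z=\sup_{g\in\mathcal F}|(P-P_m)g|$. Then*

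$$\mathbb P\{Z>C_0\lambda(\mathbb EZ+1/m)\}\le2e^{-\lambda},\qquad\lambda>0.$$

**Proposition 13.** *Suppose that $\int_0^1\mathcal R_{m,\tau}(c)\,d\tau\le c^2\Gamma$ for all $c\ge1$. Put $\zeta_\tau=(\mathcal D_\tau(f_{\mathbf z,\tau})-2\mathcal A_\tau)_+$. Then, with an absolute constant $C$,*

$$\int_0^1(\mathbb E\zeta_\tau^k)^{1/k}\,d\tau\le Ck^2(\Gamma+1/m),\qquad k\ge1.\tag{15}$$

*Proof.* We use localization and peeling, as in [10]. Fix $\tau$ and $t\ge\mathcal A_\tau$. Set $\mathcal H_t=\{f\in\mathcal H:\mathcal D_\tau(f)\le t\}$ and $\ell_f(x,y)=L_\tau(y-f(x))$, and define

$$Z(t)=\sup_{f,f'\in\mathcal H_t}(P-P_m)(\ell_f-\ell_{f'}),\qquad R(t)=\mathbb E\sup_{f\in\mathcal H_t}\frac1m\sum_i\sigma_if(x_i).$$

Both $L_\tau$ and $e_{x,\tau}$ are $1$-Lipschitz. Symmetrization and contraction therefore give

$$\mathbb EZ(t)\le4R(t),\qquad\mathbb E\sup_{f\in\mathcal H_t}\frac1m\sum_ie_{x_i,\tau}(f(x_i))\le t+2R(t).$$

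By symmetry of the signs, (13), and (14),

$$2cR(t)=\mathbb E\sup_{f,f'\in\mathcal H_t}\frac cm\sum_i\sigma_i(f-f')(x_i)\le\mathcal R_{m,\tau}(c)+2t+4R(t).$$

Consequently,

$$\mathbb EZ(t)\le\frac4c\big(\mathcal R_{m,\tau}(c)+2t\big),\qquad c\ge4.\tag{16}$$

For $\lambda\ge1$, put $c_j=48C_0(\lambda+j)$ and

$$\Delta_{m,\tau}(\lambda)=\sum_{j\ge1}2^{-j}\Big(\mathcal R_{m,\tau}(c_j)+\frac{c_j}m\Big),\qquad t_j=2^j\big(2\mathcal A_\tau+\Delta_{m,\tau}(\lambda)\big).$$

For $j\ge1$ we have $\mathcal R_{m,\tau}(c_j)+c_j/m\le t_j$. Thus (16) gives $\mathbb EZ(t_j)+1/m\le12t_j/c_j$. By Lemma 12, the event $Z(t_j)>t_j/4$ has probability at most $2e^{-\lambda-j}$.

If $t_{j-1}<\mathcal D_\tau(f_{\mathbf z,\tau})\le t_j$, we compare $f_{\mathbf z,\tau}$ in (1) with a minimizer of $\mathcal D_\tau$ on $\mathcal H$ and find

$$Z(t_j)\ge\mathcal D_\tau(f_{\mathbf z,\tau})-\mathcal A_\tau>t_j/2-t_0/2\ge t_j/4.$$

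Summing over $j\ge1$, we obtain $\mathbb P\{\zeta_\tau>\Delta_{m,\tau}(\lambda)\}\le2e^{-\lambda}$.

Since $\Delta_{m,\tau}(\lambda)\to\infty$ as $\lambda\to\infty$,

$$\zeta_\tau\le\Delta_{m,\tau}(k)+\sum_{l\ge1}\Delta_{m,\tau}((l+1)k)\,\mathbf 1\{\zeta_\tau>\Delta_{m,\tau}(lk)\}.$$

Taking $k$th moments gives

$$(\mathbb E\zeta_\tau^k)^{1/k}\le2\sum_{l\ge0}e^{-l}\Delta_{m,\tau}((l+1)k).\tag{17}$$

By hypothesis, $\int_0^1\Delta_{m,\tau}(\lambda)\,d\tau\le C\lambda^2(\Gamma+1/m)$. Integrating (17) proves (15). □

### 3.2. Convex Hypothesis Spaces

We replace the signs by their least squares fit. This fit is small and does not depend on $\tau$, so (8) can be applied at each sample point.

**Proposition 14.** *If $\mathcal H$ is convex, then $\int_0^1\mathcal R_{m,\tau}(c)\,d\tau\le16c^2\Omega_m$ for all $c\ge1$.*

*Proof.* Fix the points $x_i$ and the signs. Identify $g$ with the vector $(g_i)=(g(x_i))$, and write $\langle v,w\rangle=m^{-1}\sum_iv_iw_i$, with associated norm $\|\cdot\|$.

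Let $v$ maximize $\langle\sigma,g\rangle-\|g\|^2$ over the compact convex set $\mathcal G$, and let $\omega$ be the maximum. The first order condition is

$$\langle\sigma-2v,g\rangle\le\langle\sigma-2v,v\rangle=\omega-\|v\|^2,\qquad g\in\mathcal G.$$

Taking $g=0$ shows that $\omega\ge\|v\|^2$. Put $u_i=2c|v_i|$. For every $g\in\mathcal G$, definition (12) gives

$$\begin{aligned}c\langle\sigma,g\rangle-\frac1m\sum_i\psi_{x_i,\tau}(|g_i|)&\le c(\omega-\|v\|^2)+\frac1m\sum_i\big[u_i|g_i|-\psi_{x_i,\tau}(|g_i|)\big]\\&\le c(\omega-\|v\|^2)+\frac1m\sum_iu_iW_{x_i,\tau}(u_i).\end{aligned}$$

The last expression does not involve $g$, and $\omega$ and $v$ do not depend on $\tau$. By (8), its integral over $\tau$ is at most

$$c(\omega-\|v\|^2)+16c^2\|v\|^2\le16c^2\omega.$$

Since $\mathbb E\omega=\Omega_m$, the result follows. □

To bring in (2), we use Dudley's inequality [11, Section 2.2]. If $0\in A\subset\mathbb R^n$ and $A$ lies in the $d_2$-ball of radius $r$ about $0$, then

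$$\Big(\mathbb E\sup_{w\in A}\Big|\sum_i\sigma_iw_i\Big|^2\Big)^{1/2}\le C\sqrt n\int_0^r\sqrt{\log\mathcal N(A,\varepsilon,d_2)}\,d\varepsilon.\tag{18}$$

Here $\mathcal N(A,\varepsilon,d_2)$ is the covering number of $A$. Note also that (2) implies $\log\mathcal N_2(\mathcal G,\varepsilon)\le8a\varepsilon^{-\iota}$. The next estimate is standard.

**Lemma 15.** *If $\mathcal H$ is convex and satisfies (2), then $\Omega_m\le Cm^{-2/(2+\iota)}$.*

*Proof.* Let $r=m^{-1/(2+\iota)}$ and $Z=\sup\{\langle\sigma,g\rangle:g\in\mathcal G,\ \|g\|\le r\}$. By (18), $\mathbb EZ^2\le Cr^{2-\iota}/m=Cr^4$. Convexity gives $\langle\sigma,g\rangle\le Z\max\{1,\|g\|/r\}$ on $\mathcal G$. Hence $\Omega_m\le\mathbb E[Z+Z^2/(4r^2)]\le Cr^2$. □

### 3.3. Error Decomposition for General Hypothesis Spaces

A set $I$ of coordinates is *$t$-shattered* by $A\subset[-1,1]^n$ if there are numbers $(s_i)_{i\in I}$ with the following property. For every $J\subset I$, some $w\in A$ satisfies $w_i\ge s_i+t$ on $J$ and $w_i\le s_i$ on $I\setminus J$. Let $v(A,t)$ be the largest size of such a set.

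We use the theorem of Mendelson and Vershynin [12], in the form given in [13, (2.10)]. For $0<t<1/2$, every set $A'\subset A$ that is $t$-separated in the normalized $\ell^6$ metric satisfies

$$\log|A'|\le C\,v(A,t/C)\log(1/t),\tag{19}$$

where $C$ is absolute.

**Lemma 16.** *Let $0\in A\subset[-1,1]^n$. Suppose that $A$, viewed as a class of functions on $\{1,\dots,n\}$, satisfies $\log\mathcal N_2(A,\varepsilon)\le D\varepsilon^{-\iota}$ for all $\varepsilon>0$. Then, for $\kappa\ge0$,*

$$\mathbb E\sup_{w\in A}\Big[\sum_i\sigma_iw_i-\kappa|\operatorname{supp}w|\Big]\le C\min\big\{(Dn)^{1/2},\ D^{3/4}n^{1/4}\kappa^{-1/2}\big\}.$$

*Proof.* Suppose that $v\ge1$ coordinates are $t$-shattered. The Varshamov–Gilbert bound gives at least $e^{v/8}$ patterns that differ pairwise in more than $v/4$ places. On these coordinates, the corresponding vectors have mutual $d_2$-distances greater than $t/2$. Thus $v(A,t)\le8D(4/t)^\iota$.

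Let $\mu_j=2^{-j}$ and $A_j=\{w\in A:|\operatorname{supp}w|\le\mu_jn\}$, and put $Z_j=\sup_{w\in A_j}\sum_i\sigma_iw_i$. On $A_j$, Hölder's inequality bounds $d_2$ by $(2\mu_j)^{1/3}$ times the normalized $\ell^6$ distance. Since $\iota<2$, (18) and (19) give

$$(\mathbb EZ_j^2)^{1/2}\le C\sqrt{Dn}\,\mu_j^{1/3}\int_0^1\sqrt{t^{-\iota}\log(4/t)}\,dt\le B\mu_j^{1/3},\qquad B=C'\sqrt{Dn}.$$

The case $j=0$ proves the first bound. It also proves the second when $B>\kappa n$.

Now suppose that $B\le\kappa n$. For every $J\ge0$, the supremum in the lemma is at most

$$Z_J+\sum_{j<J}\Big(Z_j-\frac{\kappa n\mu_j}2\Big)_+\le Z_J+\sum_{j<J}\frac{Z_j^2}{2\kappa n\mu_j}.$$

Its expectation is therefore at most $B\mu_J^{1/3}+CB^2\mu_J^{-1/3}/(\kappa n)$. Choosing $\mu_J^{2/3}\asymp B/(\kappa n)$ gives $CB^{3/2}(\kappa n)^{-1/2}$, which is the second bound. □

We now split each function by height and, at each height, split the sample by noise level. Splitting by noise level is familiar from classification under a margin condition [14]. See [15] for rates without a logarithm for VC classes in that setting.

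**Proposition 17.** *If $\mathcal H$ satisfies (2), then $\int_0^1\mathcal R_{m,\tau}(c)\,d\tau\le Cc^2\Theta_m^2$ for all $c\ge1$, with $\Theta_m$ given by (4).*

*Proof.* Fix $x_1,\dots,x_m$ and abbreviate $\psi_i=\psi_{x_i,\tau}$ and $W_i=W_{x_i,\tau}$. Let $h_k=2^{-k}$, let $K$ be the least integer with $h_K\le m^{-1/(2+\iota)}$, and put $S=\sum_{k=0}^Kh_k^{1-\iota}$. In each of the three ranges of $\iota$, we have $(S/m)^{1/3}\le C\Theta_m$.

*Step 1: heights.* Let $\pi_h$ be the projection of $\mathbb R$ onto $[-h,h]$, and let $\phi_k=\pi_{2h_k}-\pi_{h_k}$. The map $\phi_k$ is $1$-Lipschitz and bounded by $h_k$, and $\phi_k(t)\ne0$ exactly when $|t|>h_k$. Put $\kappa_{ik}=\psi_i(h_k)/h_k$. For $|t|\le2$,

$$t=\pi_{h_K}(t)+\sum_{k=0}^K\phi_k(t),\qquad\psi_i(|t|)\ge\frac12\sum_{k=0}^Kh_k\kappa_{ik}\mathbf 1\{\phi_k(t)\ne0\}.\tag{20}$$

The inequality holds because convexity gives $\psi_i(h_k)\le(h_k/|t|)\psi_i(|t|)$ whenever $h_k<|t|$.

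By (18), the term $\pi_{h_K}$ contributes at most $Cc\,h_K^{1-\iota/2}m^{-1/2}\le Cc\,\Theta_m^2$ to (14).

*Step 2: noise levels.* Let $u_l=2^l(S/m)^{1/3}$ for $l\ge0$. For each $k$, partition the indices into

$$I_{k0}=\{i:\kappa_{ik}\le u_0\},\qquad I_{kl}=\{i:u_{l-1}<\kappa_{ik}\le u_l\}\quad(l\ge1).$$

If $\kappa_{ik}\le u_l$, then (12) gives $2u_l(h_k-W_i(2u_l))\le u_lh_k$, so $h_k\le2W_i(2u_l)$. For a fixed $i$, the heights with this property sum to at most $4W_i(2u_l)$. By (8), the quantity $V_l=\sum_kh_k|I_{kl}|$ therefore satisfies

$$\int_0^1V_l\,d\tau\le32mu_l.\tag{21}$$

*Step 3: summation.* Apply Lemma 16 to the set of vectors $(\phi_k(g(x_i))/h_k)_{i\in I_{kl}}$, $g\in\mathcal G$, with $D=8ah_k^{-\iota}$. Take $\kappa=0$ when $l=0$, and $\kappa=u_l/(4c)$ when $l\ge1$. By (20), after averaging over the signs, the terms $\phi_k$ contribute at most

$$\frac{Cc^{3/2}}m\Big[\sum_kh_k^{1-\iota/2}|I_{k0}|^{1/2}+\sum_{l\ge1}u_l^{-1/2}\sum_kh_k^{1-3\iota/4}|I_{kl}|^{1/4}\Big].$$

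Hölder's inequality bounds the bracket by $S^{1/2}V_0^{1/2}+S^{3/4}\sum_{l\ge1}u_l^{-1/2}V_l^{1/4}$. We integrate over $\tau$, using Jensen's inequality and (21). The result is at most

$$Cc^{3/2}\Big[(S/m)^{1/2}u_0^{1/2}+(S/m)^{3/4}\sum_{l\ge1}u_l^{-1/4}\Big]\le Cc^{3/2}(S/m)^{2/3}.$$

This bound is uniform in $x_1,\dots,x_m$, so the proposition follows. □

### 3.4. Bounding the Total Error

*Proof of Theorems 3 and 6.* By Proposition 14, Lemma 15, and Proposition 17, the hypothesis of Proposition 13 holds with $\Gamma+1/m\le C\Theta_m^2$ in each case. For Theorem 6 the constant is absolute. Minkowski's inequality and (15) give

$$\Big(\mathbb E\Big(\int_0^1\zeta_\tau\,d\tau\Big)^k\Big)^{1/k}\le Ck^2\Theta_m^2.$$

Markov's inequality with $k=2\log(2/\delta)$ proves (5). Then (10) gives (6). □

*Proof of Corollary 4.* Let $U_m(\tau)$ be the right side of (17) with $k=1$. It is nonincreasing in $m$, and its integral over $\tau$ is at most $C\Theta_m^2$. Thus $\sum_{j\ge1}j^{-2\beta}\Theta_{2^j}^{-2}U_{2^j}(\tau)$ is integrable, and hence finite almost everywhere.

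By monotonicity, $U_m(\tau)=o(\Theta_m^2(\log m)^{2\beta})$ for almost every $\tau$. When $f_{\tau,\rho}\in\mathcal H$, we have $\mathbb E\mathcal D_\tau(f_{\mathbf z,\tau})\le U_m(\tau)$. Inequality (11) and Jensen's inequality finish the proof. □

## 4. Lower Bounds

We need distributions that are difficult at a fixed proportion of all levels, while all their quantile functions stay in one small class. In our construction the quantile function climbs a staircase as $\tau$ increases, and different parts of $X$ take turns to climb.

### 4.1. Staircase Distributions

Fix an integer $K\ge0$, a nonempty set $\mathcal J\subset\{0,\dots,K\}$, and positive integers $D_j$ for $j\in\mathcal J$. Put

$$G=2^K,\qquad G_j=2^{K-j},\qquad S=\sum_{j\in\mathcal J}2^{-j}D_j,\qquad u=\frac1{2G}.$$

Let $\rho_X$ be uniform on

$$X=\{(j,b,i):j\in\mathcal J,\ 0\le b<G_j,\ 1\le i\le D_j\},\qquad|X|=GS.$$

Points with the same $(j,b)$ form a *group*. The point $x=(j,b,i)$ has *scale* $j$ and *height* $h(x)=2^{-j}$. For $0\le k<G$, define

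$$X_k=\{(j,b,i)\in X:k\equiv b\ (\mathrm{mod}\ G_j)\},\qquad B_k=h\sum_{k'<k}\mathbf 1_{X_{k'}}.$$

Each $x$ belongs to exactly $1/h(x)$ of the sets $X_k$, and $\sum_{x\in X_k}h(x)=S$ for every $k$.

For $w\in\{0,1\}^X$, set

$$f^w_\tau(x)=\begin{cases}0,&\tau\le\frac14,\\ B_k(x)+h(x)w_x\mathbf 1_{X_k}(x),&\frac14+ku<\tau\le\frac14+(k+1)u,\quad0\le k<G,\\ 1,&\tau>\frac34.\end{cases}\tag{22}$$

This is nondecreasing and left continuous in $\tau$. It is therefore the quantile regression function of a measure $\rho_w$ with marginal $\rho_X$.

**Lemma 18.** *Suppose that $G^3S\ge4m$. For every algorithm there are measurable quantities $\xi_\tau=\xi_\tau(w,\mathbf z)\in[0,1]$, for $\frac14<\tau\le\frac34$, such that*

$$\|\hat f_\tau-f^w_\tau\|_1\ge\frac{\xi_\tau}{2G},\qquad2^{-|X|}\sum_w\mathbb E_{\rho_w}\xi_\tau\ge\frac14.\tag{23}$$

*Proof.* At $x=(j,b,i)$, the conditional distribution gives mass $G_ju$ to each point $l2^{-j}$ with $0<l<2^j$. Its masses at $0$ and $1$ are, respectively,

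$$\tfrac14+(b+1-w_x)u\qquad\text{and}\qquad\tfrac14+(G_j-b-1+w_x)u.$$

Changing $w_x$ therefore moves mass $u$ between two atoms of mass at least $1/4$, and changes nothing else. The $\chi^2$ divergence between the two conditional distributions is at most $8u^2$. Hence the Kullback–Leibler divergence between the two laws of the sample is at most

$$\frac{8mu^2}{|X|}=\frac{2m}{G^3S}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. As in Assouad's method [16], every guess of $w_x$ is then wrong with probability at least $1/4$ when $w$ is uniform.

For $\tau$ in the $k$th interval of (22) and $x\in X_k$, guess $\hat w_x=\mathbf 1\{\hat f_\tau(x)>B_k(x)+h(x)/2\}$. Put

$$\xi_\tau=\frac1S\sum_{x\in X_k}h(x)\mathbf 1\{\hat w_x\ne w_x\}.$$

A wrong guess forces $|\hat f_\tau(x)-f_\tau^w(x)|\ge h(x)/2$. Both assertions follow. □

### 4.2. Capacity of the Hypothesis Spaces

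**Lemma 19.** *There is $a_0$, depending only on $\iota$, such that each of the following spaces satisfies (2) with $a=a_0$.*

*(a) The finite set of all functions (22), when $D_j=\lceil2^{j\iota}\rceil$ for every $j\in\mathcal J$.*

*(b) The convex set $\{f:X\to[0,1]:\max f-\min f\le2^{-j}\}$, when $\mathcal J=\{j\}$ and $|X|\le2\cdot2^{j\iota}$. This set contains all the functions (22).*

*Proof.* All functions take values in $[0,1]$, so it suffices to bound the covering numbers at radius $2\varepsilon$ for $0<\varepsilon<1$.

(a) Let $\nu$ be any probability measure on $X$. Every function (22), including the constants $0$ and $1$, has the form $B_k+hw\mathbf 1_{X_k}$ for some $k$ and $w$. The functions $B_k$ are ordered and take values in $[0,1]$, so

$$\|B_k-B_{k'}\|_{L^2_\nu}^2\le\Big|\int B_k\,d\nu-\int B_{k'}\,d\nu\Big|.$$

They therefore have an $\varepsilon$-net in $L^2_\nu$ with at most $1+\varepsilon^{-2}$ elements.

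Let $\nu_j$ be the total mass of scale $j$. Call a group of that scale *heavy* if its mass exceeds $\varepsilon^2\nu_j$. Each scale has at most $\varepsilon^{-2}$ heavy groups.

On each scale, $hw\mathbf 1_{X_k}$ is supported on one group. Keep it there if that group is heavy and $2^{-j}>\varepsilon$, and replace it by zero otherwise. The squared error is at most $\sum_j\varepsilon^2\nu_j=\varepsilon^2$. Counting the resulting functions gives

$$\log\mathcal N_2(\mathcal H,2\varepsilon)\le\log(1+\varepsilon^{-2})+\sum_{j:\,2^{-j}>\varepsilon}\log\big(1+\varepsilon^{-2}2^{D_j}\big)\le C\log^2\frac2\varepsilon+C\varepsilon^{-\iota}\le C\varepsilon^{-\iota}.$$

(b) Each element is a constant in $[0,1]$ plus a vector in $[0,2^{-j}]^X$. Discretizing both parts in the uniform norm gives

$$\log\mathcal N_2(\mathcal H,2\varepsilon)\le\log(1+1/\varepsilon)+|X|\log\lceil2^{-j}/\varepsilon\rceil\le C\varepsilon^{-\iota}.$$

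Finally, with $l=\lfloor k/G_j\rfloor$, the function $B_k+hw\mathbf 1_{X_k}$ takes values in $\{l2^{-j},(l+1)2^{-j}\}$. It therefore belongs to the set. □

*Proof of Theorem 5.* (i) Take $D_j=\lceil2^{j\iota}\rceil$.

In the general case, use $\mathcal J=\{0,\dots,K\}$ and the space (a). Then $S$ has order $1$, $K+1$, or $G^{\iota-1}$, according as $\iota<1$, $\iota=1$, or $\iota>1$. In the convex case, use $\mathcal J=\{K\}$ and the space (b). Then $|X|=\lceil G^\iota\rceil$ and $S\asymp G^{\iota-1}$.

In both cases, choose the least $K$ with $G^3S\ge4m$. This gives $1/G\asymp\Theta_m$.

A random variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. By Lemma 18, for some $w$ this applies to $2\int_{1/4}^{3/4}\xi_\tau\,d\tau$ under $\rho_w$. Hence, with probability at least $1/7$,

$$\int_0^1\|\hat f_\tau-f_\tau^w\|_1\,d\tau\ge\frac1{32G}.$$

Now multiply the outputs and the hypothesis space by $\min\{1,(a/a_0)^{1/\iota}\}$. This ensures (2), leaves the divergences unchanged, and multiplies the lower bound by the same factor. The first inequality in (7) follows, and (10) gives the second.

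(ii) Choose increasing integers $m_n\ge2$ with $4^n\eta_{m_n}\to0$. For $n\ge1$, let $(X^{(n)},\mathcal H^{(n)})$ be the unscaled example from (i) for the sample size $m_n$. Let $X$ be the one-point compactification of the disjoint union of the sets $X^{(n)}$.

For a constant $\kappa\in(0,1]$, let $\mathcal H$ consist of the functions that vanish at infinity and restrict to an element of $\kappa2^{-n}\mathcal H^{(n)}$ on each $X^{(n)}$. This is a compact subset of $C(X)$, and it is convex in the convex case. Covering each block at radius $\varepsilon$ in its own normalized empirical metric gives

$$\log\mathcal N_2(\mathcal H,\varepsilon)\le\sum_{n\ge1}a_0(\kappa2^{-n})^\iota\varepsilon^{-\iota}.$$

Thus (2) holds when $\kappa$ is small.

Give $X^{(n)}$ total mass $2^{-n}$. On it, use the staircase distribution with outputs multiplied by $\kappa2^{-n}$, and put $y=0$ at infinity. Every infinite bit sequence $w$ then defines a measure $\rho_w\in\mathcal P(\mathcal H)$.

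Reducing the mass of a block only reduces the divergences in the proof of Lemma 18. At sample size $m_n$ we therefore obtain $\xi_\tau^{(n)}\in[0,1]$, with mean at least $1/4$ under independent uniform bits, such that

$$\|\hat f_\tau-f_{\tau,\rho_w}\|_1\ge C^{-1}4^{-n}\Theta_{m_n}\xi_\tau^{(n)}.$$

By the reverse Fatou lemma, $\limsup_n\mathbb E_{\rho_w}\xi^{(n)}_\tau$ has mean at least $1/4$ over $w$ and uniform $\tau\in(\frac14,\frac34]$. For some $w$, it is therefore at least $1/8$ on a set of levels of measure at least $1/14$. Since $4^n\eta_{m_n}\to0$, this proves (ii). □

## 5. Further Discussions

For bounded outputs and under (2), we have found the optimal worst-case rates without a noise condition, on average over the levels whose quantile functions lie in $\mathcal H$. The unmodified scheme (1) attains them. The example in Section 1 shows that a uniform guarantee at every level is impossible. Two other features of Theorem 3 are also needed.

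First, the $L^1$ norm cannot be replaced by the $L^2$ norm, which [1] obtains when $q=2$ and $p=\infty$. In Section 4, take $\mathcal J=\{j\}$, $D_j=1$, and $K=j+\lceil j\iota\rceil$, with the convex space of Lemma 19(b), rescaled as above. With $h=2^{-j}$, we have $|X|\asymp h^{-\iota}$ and $G^3S\asymp h^{-2-3\iota}$, so Lemma 18 applies with $h\asymp m^{-1/(2+3\iota)}$. A wrong guess costs at least a constant multiple of $h|X|^{-1/2}$ in $L^2_{\rho_X}$. Every algorithm therefore has worst-case expected integrated $L^2$ error of order at least

$$m^{-(2+\iota)/(4+6\iota)}.$$

This is polynomially larger than $m^{-1/(2+\iota)}$ for every $\iota\in(0,2)$.

Second, the factor $2$ in front of $\mathcal A_\tau$ in (5) cannot be replaced by $1$. Let $\rho_X$ be uniform on two points, and let $\mathcal H=\{(t,-t):|t|\le1\}$. Let $y=\pm1$, with $y=-1$ having probability $\frac12+\theta$ at the first point and $\frac12-\theta$ at the second. At every level,

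$$\mathcal D_\tau((t,-t))-\mathcal A_\tau=|\theta|+\theta t.$$

When $|\theta|$ is a small multiple of $m^{-1/2}$, every test of its sign errs with probability bounded away from zero. For one of the two signs, the expected integral of $\mathcal D_\tau(f_{\mathbf z,\tau})-\mathcal A_\tau$ is therefore of order at least $m^{-1/2}$. This exceeds $\Theta_m^2$, although $\mathcal H$ is convex and one-dimensional.

Theorem 5(ii) shows that the power of $m$ in Corollary 4 is optimal. We have not determined the smallest logarithmic factor in that corollary, or the exact rates in $L^r_{\rho_X}$ for $r>1$.
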